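# Relative Optimality of Stochastic MPC with a First Step Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average cost of Stochastic Model Predictive Control is studied for linear systems with bounded i.i.d. disturbances, without assuming that the unconstrained LQ controller is admissible in steady state. We modify the scheme of Lorenzen, Allgöwer, Dabbene and Tempo by updating the right-hand side of its first step constraint online. The feasible region and the matrices of the quadratic program do not change. We assume that the first step constraint is a robustly invariant polytope around the origin, and that most disturbances leave a margin to its boundary. We then prove that the excess over the unconstrained LQ cost is at most $1+C\epsilon_r$ times the least excess of any causal controller obeying the same first step constraint. Here $\epsilon_r\le1$ bounds the steady-state conditional probability that this constraint rejects the LQ input along three auxiliary trajectories. The excess is thus always optimal up to a constant factor, and the gap to the optimal cost is $O(\epsilon_r^2)$. An example shows that the linear dependence on $\epsilon_r$ cannot be improved in the finite-time form of the bound.

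## I. Introduction

Stochastic Model Predictive Control (SMPC) uses the distribution of the disturbance to operate a plant closer to its constraints than a worst case design permits. For linear systems, one quadratic program of nominal size per time step is enough. Two questions arise. The first is whether this program stays feasible. The second is how much is lost against the optimal constrained controller, whose computation requires dynamic programming.

The first question is well understood for bounded disturbances. The probabilistic tubes of [3] keep the shifted plan feasible. In [4] the successor state is confined to a robust control invariant set, which enlarges the feasible region. Lorenzen et al. [1] combine such a *first step constraint* with a stochastic constraint tightening. Their main theorem states constraint satisfaction and

$$\lim_{t\to\infty}\frac1t\sum_{k=0}^t\mathbb E\|x_k\|_Q^2\le(1-\epsilon_f)\,\mathbb E\|B_ww\|_P^2+\epsilon_fC_f.\tag{1}$$

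Here $\epsilon_f$ is the maximal probability that the previous plan becomes infeasible, $P$ is the cost matrix of the terminal feedback, and $C_f$ is proportional to a Lipschitz constant of the value function.

Later work on the second question mostly compares SMPC with a linear feedback. The journal version [2] proves stability in probability of the minimal robust positively invariant set of the LQ controller. In [5], convergence to the terminal law and to its average cost is established for several schemes. These results require the linear law to be admissible on a robustly invariant set.

For other formulations of the chance constraints, [6] gives an additive Lipschitz-type bound and [7] gives a bound by the cost of the tube controller. In the linear quadratic Gaussian case, [8] proves optimality when the stationary LQ solution satisfies the constraints. Near-optimality of scenario tree MPC is shown in [9] without inequality constraints, and [10] identifies states at which certainty equivalence is exactly optimal.

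If the constraints keep acting on the LQ controller, the unconstrained cost $J_{LQ}$ cannot be attained. The quantity of interest is then the unavoidable excess $J^*-J_{LQ}$, and the bounds above do not compare with it.

The main contribution of this paper is a modification of the scheme in [1] whose average cost $J$ satisfies

$$J-J_{LQ}\le(1+C\epsilon_r)\,(J^*-J_{LQ}).\tag{2}$$

The benchmark $J^*$ is the infimum over all causal controllers that obey the first step constraint, including nonlinear ones that know the disturbance distribution. The number $\epsilon_r\le1$ is a worst case conditional probability that the LQ input is rejected. It plays the role of $\epsilon_f$, but is a different quantity. The additive error in (1) is thereby replaced by a relative error on the optimal excess. No terminal set is needed. We do require a polytopic first step constraint and a margin condition, which is not assumed in [1]. The latter can be met whenever $B_w$ has full row rank and the disturbance has a density. To our knowledge, neither (2) nor its constant factor case $\epsilon_r=1$ was known for a scheme of nominal complexity.

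Several ingredients come from earlier work. Bounding the deviation from an unconstrained closed loop by that loop's constraint violation is the $\mathcal L_2$ anti-windup idea of [11], and is related to the estimates for neighboring feasible trajectories in [12]. Invariant sets are shrunk around a reference in [13], and convex interpolation with an invariant set is used in [14]. Minimal corrections of a given input are the basis of safety filters [15].

Section II defines the problem and the benchmark. Section III constructs the controller and proves the performance bound. Section IV gives an example and a lower bound, and Section V concludes.

*Notation.* $[M]_i$ is the $i$-th row of $M$, $\mathbf 1$ is a vector of ones, $\|x\|_S^2=x^\top Sx$ and $(s)_+=\max\{s,0\}$. Inequalities and minima of vectors are taken componentwise. The indicator of an event $E$ is $1_E$. For a fixed time $t$ and a random sequence $\xi$ we write

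$$[\![\xi]\!]^2=\sum_{k=0}^{t-1}\mathbb E\|\xi_k\|^2 .$$

The norm inside the sum is $\|\cdot\|_S$ for the input corrections $c$ defined below, and Euclidean otherwise.

## II. Problem Setup

Consider

$$x_{k+1}=Ax_k+Bu_k+B_ww_k\tag{3}$$

with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, a given $x_0$, and $(A,B)$ stabilizable. The $w_k$ are i.i.d. with zero mean and take values in a compact convex set $\mathbb W$. In particular $0\in\mathbb W$. Let $\mathcal F_k$ be generated by $w_0,\dots,w_{k-1}$ and an independent random seed. A controller is causal if $u_k$ is $\mathcal F_k$-measurable.

The constraints are

$$\mathbb P\{[H]_jx_{k+1}\le[h]_j\mid\mathcal F_k\}\ge1-[\varepsilon]_j,\qquad Gu_k\le g,\tag{4}$$

for all $j$ and $k\ge0$, with $[\varepsilon]_j\in[0,1)$. The scheme of [1] enforces this conditional form, which implies the unconditional constraint stated there. Let $[\eta_1]_j$ be the largest $\eta$ with $\mathbb P\{\eta+[H]_jB_ww\le[h]_j\}\ge1-[\varepsilon]_j$. Then (4) is equivalent to

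$$y_k:=(x_k,u_k)\in\mathbb Y:=\{(x,u):H(Ax+Bu)\le\eta_1,\ Gu\le g\}.$$

For $Q,R\succ0$ the average cost is

$$J=\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\mathbb E\{\|x_k\|_Q^2+\|u_k\|_R^2\}.$$

Let $P$ be the stabilizing solution of the Riccati equation, and put

$$S=R+B^\top PB,\quad K=-S^{-1}B^\top PA,\quad A_{cl}=A+BK,\quad J_{LQ}=\mathbb E\|B_ww\|_P^2 .$$

Write $c_k=u_k-Kx_k$ for the correction of the LQ input, and $\mathcal E_t=[\![c]\!]^2$. Completing the square gives

$$\sum_{k=0}^{t-1}\mathbb E\{\|x_k\|_Q^2+\|u_k\|_R^2\}+\mathbb E\|x_t\|_P^2=\|x_0\|_P^2+tJ_{LQ}+\mathcal E_t .$$

Hence every causal controller with bounded trajectories satisfies

$$J-J_{LQ}=\limsup_{t\to\infty}\mathcal E_t/t.\tag{5}$$

### Receding Horizon Optimization

As in [1], the online problem is

$$\begin{aligned}\min_{v_0,\dots,v_{T-1}}\ &\sum_{l=0}^{T-1}\big(\|z_l\|_Q^2+\|v_l\|_R^2\big)+\|z_T\|_P^2\\ \text{s.t. }\ &z_{l+1}=Az_l+Bv_l,\quad z_0=x_k,\\ &z_{l+1}\in\mathbb Z_{l+1},\quad v_l\in\mathbb V_l,\quad l=0,\dots,T-1,\end{aligned}\tag{6}$$

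together with a first step constraint. The tightened sets $\mathbb Z_l,\mathbb V_l$ are polyhedra and may include a terminal constraint. Let $C_T$ be the set of pairs $(z_0,v_0)$ that extend to a feasible plan. We require only $C_T\subseteq\mathbb Y$, which holds for the tightening of [1].

A set of pairs $(x,u)$ is called *robustly invariant* if $Ax+Bu+B_ww$ belongs to its projection onto the state space, for all its elements and all $w\in\mathbb W$.

**Assumption 1.** The first step constraint $\mathcal C=\{y:Fy\le\mathbf 1\}\subseteq C_T$ is bounded and robustly invariant.

This is the invariant polytope of [1], with the origin required to be an interior point. Its projection $\mathcal C_x$ is the feasible region.

**Definition 1.** A causal controller is *admissible* if $y_k\in\mathcal C$ almost surely for all $k$. The infima of $J$ and $\mathcal E_t$ over admissible controllers are $J^*$ and $\mathcal E_t^*$.

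The controller of [1] is admissible. For the least restrictive choice of $\mathcal C$, in the spirit of [4], the benchmark contains every controller that satisfies (4).

**Proposition 1.** Let $\mathbb W$ be the convex hull of the support of $w$, let $\{u:Gu\le g\}$ be bounded, and let $\mathcal C$ contain every robustly invariant subset of $\mathbb Y$. Then every causal controller satisfying (4) is admissible.

*Proof.* The support $\mathcal S_k$ of $y_k$ is a compact subset of $\mathbb Y$. By independence, the projection of $\mathcal S_{k+1}$ equals $[A\ B]\mathcal S_k+B_w\operatorname{supp}(w)$. Hence the convex hull of $\bigcup_k\mathcal S_k$ is a robustly invariant subset of $\mathbb Y$, and so lies in $\mathcal C$. ∎

## III. Main Results

We first show how the first step constraint can make the plant follow an infeasible reference, at a cost governed by the infeasibility. We then construct a reference whose infeasibility and suboptimality are both of relative order $\epsilon_r$.

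### A. Margin to the Constraints

Define

$$\psi(y)=\max_i[F]_iy,\qquad \phi(x)=\min_u\psi(x,u),\qquad d(y)=(\psi(y)-1)_+ .$$

The functions $\psi$ and $\phi$ are the gauges of $\mathcal C$ and $\mathcal C_x$. They are nonnegative, subadditive and positively homogeneous. The function $d$ measures the violation of the first step constraint. Fix $\kappa$ such that $\phi(-x)\le\kappa\phi(x)$ for all $x$.

Write $F=[F_x\ F_u]$. Since $\mathcal C$ is bounded, $F_u$ is injective. By Hoffman's lemma [16] there is a constant $L$ with the following property.

> **(H)** If the system $F_uu\le b$ is solvable and $F_uu'\le b+s\mathbf 1$ with $s\ge0$, then it has a solution $u$ with $\|F_u(u-u')\|_\infty\le Ls$.

Put $\ell=1+L$. For $\sigma\in(0,1)$ let

$$\mathbb W_\sigma=\{w\in\mathbb W:\ \phi(Ax+Bu+B_ww)\le1-\sigma\ \text{ for all }(x,u)\in\mathcal C\}.$$

Membership in $\mathbb W_\sigma$ is decided by linear inequalities in $B_ww$, which can be recovered from the measured states.

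**Assumption 2.** There are $\sigma\in(0,1)$ and $\delta<\ell^{-2}$ with $\mathbb P\{w\notin\mathbb W_\sigma\}\le\delta$.

**Proposition 2.** Under Assumption 1, Assumption 2 holds in each of the following cases.

(a) $\mathcal C$ is robustly invariant for the enlarged additive disturbance set $B_w\mathbb W+\sigma\mathcal C_x$. Then $\mathbb W_\sigma=\mathbb W$, and $\delta=0$ for every distribution.

(b) $B_w$ has full row rank and $w$ has a density. Then any $\delta>0$ is attained for small enough $\sigma$.

*Proof.* If $p+\sigma\mathcal C_x\subseteq\mathcal C_x$, then $\phi(p)\le1-\sigma$. For $p\neq0$ this follows by considering the point $p+\sigma p/\phi(p)$. This proves (a).

In case (b), $w$ is almost surely an interior point of $\mathbb W$. For such $w$ and all small $\sigma$ we have $B_ww+\sigma\mathcal C_x\subseteq B_w\mathbb W$, and hence $w\in\mathbb W_\sigma$. The sets $\mathbb W_\sigma$ increase as $\sigma\downarrow0$, so their probability tends to one. ∎

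### B. Tightening the First Step Constraint

Let $\tilde y_k=(\tilde x_k,\tilde u_k)$ be a bounded causal trajectory of (3), driven by the same disturbances as the plant, with $\tilde x_0=x_0$. It need not lie in $\mathcal C$. Put $\tilde d_k=d(\tilde y_k)$ and $\tilde c_k=\tilde u_k-K\tilde x_k$.

With $\alpha=\sigma/(2+2\kappa)$ and $\bar\lambda_0=0$, define

$$\begin{aligned}\rho_k&=\big(\phi(x_k-(1-\bar\lambda_k)\tilde x_k)-\bar\lambda_k\big)_+,\\ r_k&=\ell(\rho_k+\tilde d_k),\\ \lambda_k&=\min\{1,\max\{\bar\lambda_k,\,2r_k/\sigma\}\},\\ \bar\lambda_{k+1}&=\begin{cases}(1-\alpha)\lambda_k,&w_k\in\mathbb W_\sigma,\\ \lambda_k,&\text{otherwise}.\end{cases}\end{aligned}\tag{7}$$

The first step constraint at time $k$ is replaced by

$$Fy_k\le\min\{\mathbf 1,\ (1-\lambda_k)F\tilde y_k+(\lambda_k+r_k)\mathbf 1\}.\tag{8}$$

Thus $y_k$ must lie in $\mathcal C$ and in a copy of $\mathcal C$ that is shrunk towards the reference, up to a residual $r_k$.

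**Proposition 3.** Under Assumption 1, if $x_k\in\mathcal C_x$, then some $u_k$ satisfies (8), and every such input gives $x_{k+1}\in\mathcal C_x$.

*Proof.* We drop the index $k$. By the definitions of $\phi$ and $\rho$, there is $y'=(x,u')$ with $\psi(y'-(1-\bar\lambda)\tilde y)\le\bar\lambda+\rho$. Therefore

$$\psi(y')\le(1-\bar\lambda)(1+\tilde d)+\bar\lambda+\rho\le1+\tilde d+\rho .$$

Since $x\in\mathcal C_x$, property (H) applies with $b=\mathbf 1-F_xx$. It gives $y=(x,u)\in\mathcal C$ with $\psi(y-y')\le L(\tilde d+\rho)$. Hence $\psi(y-(1-\bar\lambda)\tilde y)\le\bar\lambda+r$.

As $\bar\lambda\le\lambda\le1$, we can write $1-\lambda=\theta(1-\bar\lambda)$ with $\theta\in[0,1]$. Then

$$\psi(y-(1-\lambda)\tilde y)\le\theta\,\psi(y-(1-\bar\lambda)\tilde y)+(1-\theta)\psi(y)\le\lambda+r .$$

This is (8). The last claim follows from robust invariance. ∎

**Proposition 4.** Let Assumptions 1 and 2 hold, let $x_0\in\mathcal C_x$, and let the inputs be causal and satisfy (8). Then, for every $t$,

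$$[\![\lambda]\!]\le\Lambda[\![\tilde d]\!],\qquad [\![c]\!]\le[\![\tilde c]\!]+\Gamma[\![\tilde d]\!],\tag{9}$$

where

$$\Lambda=\frac{3\ell}{\sigma(1-\ell\sqrt\delta)\sqrt{(1-\delta)\alpha}},\qquad \Gamma=\frac32\,\Lambda\max_{(x,u)\in\mathcal C}\|u-Kx\|_S .$$

*Proof.* Put $\hat r_k=\min\{r_k,\sigma\lambda_k/2\}$. If $\lambda_k<1$, then $\hat r_k=r_k$. If $\lambda_k=1$, we still have $y_k\in\mathcal C$. In both cases (8) gives

$$y_k=(1-\lambda_k)\tilde y_k+(\lambda_k+\hat r_k)\zeta_k\quad\text{for some }\zeta_k\in\mathcal C.\tag{10}$$

Let $p_k=[A\ B]\zeta_k$. Since $0\in\mathbb W$, we have $\phi(p_k)\le1$. By (3),

$$x_{k+1}-(1-\lambda_k)\tilde x_{k+1}=\lambda_k(p_k+B_ww_k)+\hat r_kp_k.\tag{11}$$

Suppose first that $w_k\notin\mathbb W_\sigma$. The gauge $\phi$ of (11) is at most $\lambda_k+r_k$, so $\rho_{k+1}\le r_k$.

Suppose next that $w_k\in\mathbb W_\sigma$. The gauge of (11) is then at most $(1-\sigma)\lambda_k+\hat r_k\le(1-\sigma/2)\lambda_k$. Subtract $\alpha\lambda_k\tilde x_{k+1}$ from (11) and use $\phi(-\tilde x_{k+1})\le\kappa(1+\tilde d_{k+1})$. This yields

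$$\begin{aligned}\phi\big(x_{k+1}-(1-\bar\lambda_{k+1})\tilde x_{k+1}\big)&\le\lambda_k\big(1-\sigma/2+\alpha\kappa(1+\tilde d_{k+1})\big)\\&=\bar\lambda_{k+1}+\alpha\kappa\lambda_k\tilde d_{k+1},\end{aligned}$$

because $\sigma/2=\alpha(1+\kappa)$. Thus $\rho_{k+1}\le\tilde d_{k+1}/2$.

The two cases together give

$$r_{k+1}\le\ell\,r_k1_{\{w_k\notin\mathbb W_\sigma\}}+\tfrac32\ell\,\tilde d_{k+1},\qquad r_0=\ell\tilde d_0 .$$

The variables $r_k$ are bounded, and $r_k$ is independent of $w_k$. Minkowski's inequality gives $[\![r]\!]\le\ell\sqrt\delta\,[\![r]\!]+\frac32\ell[\![\tilde d]\!]$, and so

$$[\![r]\!]\le\frac{3\ell}{2(1-\ell\sqrt\delta)}[\![\tilde d]\!].$$

By (7) and independence,

$$\lambda_k^2\le\bar\lambda_k^2+4r_k^2/\sigma^2,\qquad \mathbb E\bar\lambda_{k+1}^2\le(1-(1-\delta)\alpha)\,\mathbb E\lambda_k^2 .$$

Summing gives $(1-\delta)\alpha[\![\lambda]\!]^2\le4[\![r]\!]^2/\sigma^2$, which proves the first inequality in (9). For the second, multiply (10) by $[-K\ \ I]$ and use $\lambda_k+\hat r_k\le\frac32\lambda_k$. ∎

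### C. Construction of the Reference

Let $M=F_x+F_uK$. The LQ input is accepted on the set $\mathbb X_0=\{x:Mx\le\mathbf 1\}$. For $x\in\mathbb R^n$ put $\tau(x)=(\phi(x)-1)_+$ and

$$\pi(x)=\arg\min_c\big\{\|c\|_S^2:\ Mx+F_uc\le(1+\tau(x))\mathbf 1\big\}.\tag{12}$$

This problem is always feasible, and $\pi=0$ on $\mathbb X_0$.

**Proposition 5.** There is a constant $a$, depending only on $F$, $K$ and $S$, such that for all $x,x',c$

$$\psi(x,Kx+c)\le a(\|x\|+\|c\|_S),\tag{13}$$

$$\|\pi(x)-\pi(x')\|_S\le a\|x-x'\|,\qquad\|\pi(x)\|_S\le a\,d(x,Kx),\tag{14}$$

and, whenever $(x',Kx'+c')\in\mathcal C$,

$$\|c'\|_S^2\ge\|\pi(x)\|_S^2+\|c'-\pi(x)\|_S^2-2a\|\pi(x)\|_S\|x'-x\|.\tag{15}$$

*Proof.* Inequality (13) is clear. The minimizer of a strictly convex quadratic program is continuous and piecewise affine in the right-hand side, with finitely many pieces, on the convex set of feasible right-hand sides [17]. It is therefore Lipschitz, and so is $\tau$. This proves the first part of (14). The point $c=0$ violates the constraints of (12) by at most $d(x,Kx)$. The second part follows from (H) and the injectivity of $F_u$.

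Write $\pi=\pi(x)$. The optimality conditions give $S\pi=-F_u^\top\nu$ with $\nu\ge0$ supported on active rows. By Carathéodory's theorem these rows of $F_u$ may be taken linearly independent. There are finitely many such sets of rows, so $\|M^\top\nu\|\le a\|\pi\|_S$ for a suitable $a$. Complementarity and the feasibility of $c'$ give

$$\nu^\top F_u\pi\ge\nu^\top(\mathbf 1-Mx),\qquad \nu^\top F_uc'\le\nu^\top(\mathbf 1-Mx').$$

Consequently

$$\|c'\|_S^2-\|\pi\|_S^2-\|c'-\pi\|_S^2=2\nu^\top F_u(\pi-c')\ge2\nu^\top M(x'-x),$$

which implies (15). ∎

The controller simulates three auxiliary trajectories, indexed by $j=0,1,2$ and all starting at $x_0$:

$$\begin{aligned}x^{(j)}_{k+1}&=A_{cl}x^{(j)}_k+Bc^{(j)}_k+B_ww_k,\\ c^{(0)}_k&=0,\qquad c^{(1)}_k=\pi(x^{(0)}_k),\qquad c^{(2)}_k=\pi(x^{(1)}_k).\end{aligned}\tag{16}$$

The first is the unconstrained LQ closed loop. Each of the others applies the correction computed along its predecessor. No correction is fed back to the trajectory that produced it, so all three are uniformly bounded. Write

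$$y^{(j)}_k=\big(x^{(j)}_k,\,Kx^{(j)}_k+c^{(j)}_k\big),\qquad d^{(j)}_k=d(y^{(j)}_k),\qquad \mathcal D_t=[\![d^{(0)}]\!]^2 .$$

Let $E_k$ be the event that at least one of $x^{(0)}_k,x^{(1)}_k,x^{(2)}_k$ lies outside $\mathbb X_0$. The *rejection probability* is bounded by $\epsilon_r\in[0,1]$ at time $k\ge1$ if

$$\mathbb P\{E_k\mid\mathcal F_{k-1}\}\le\epsilon_r\quad\text{almost surely}.\tag{17}$$

The value $\epsilon_r=1$ is always valid, and the controller does not use $\epsilon_r$. Define

$$\gamma=\sum_{i\ge0}\|A_{cl}^iBS^{-1/2}\|,\qquad\beta=a\gamma,\qquad b_1=a(1+\beta),\qquad b_2=1+\beta b_1 .$$

**Proposition 6.** Let Assumption 1 hold, let $x_0\in\mathcal C_x$, and let (17) hold for $1\le k<t$. Then

$$[\![c^{(2)}]\!]\le b_1\sqrt{\mathcal D_t},\qquad[\![d^{(2)}]\!]\le b_2\,\epsilon_r\sqrt{\mathcal D_t}.\tag{18}$$

Moreover, the corrections $c'$ of every admissible controller satisfy

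$$\mathcal D_t\le(a+\beta)^2[\![c']\!]^2,\tag{19}$$

$$[\![c^{(2)}]\!]^2\le[\![c']\!]^2+\beta^2b_1(b_1+2a)\,\epsilon_r\mathcal D_t.\tag{20}$$

*Proof.* Two causal trajectories with the same initial state and the same disturbances satisfy

$$x_k-x'_k=\sum_{i<k}A_{cl}^{k-1-i}B(c_i-c'_i).$$

This difference is $\mathcal F_{k-1}$-measurable and vanishes at $k=0$. By Minkowski's inequality,

$$[\![x-x']\!]\le\gamma[\![c-c']\!].\tag{21}$$

If each $\xi_k$ is $\mathcal F_{k-1}$-measurable and $\xi_0=0$, conditioning and (17) give

$$[\![1_E\,\xi]\!]\le\sqrt{\epsilon_r}\,[\![\xi]\!].\tag{22}$$

*Corrections.* By (14), $[\![c^{(1)}]\!]\le a\sqrt{\mathcal D_t}$. Both $c^{(1)}_k$ and $c^{(2)}_k$ vanish outside $E_k$. Hence (14), (22) and (21) give

$$[\![c^{(2)}-c^{(1)}]\!]\le a[\![1_E(x^{(1)}-x^{(0)})]\!]\le a\beta\sqrt{\epsilon_r\mathcal D_t}.\tag{23}$$

The first part of (18) follows.

*Violations.* Any pair $y$ can be written as $(1+d(y))\zeta$ with $\zeta\in\mathcal C$. With $p=[A\ B]\zeta$, its successor state is $(p+B_ww)+d(y)p$, whose gauge is at most $1+d(y)$. Thus $\tau(x^{(j)}_k)\le d^{(j)}_{k-1}$, where $d^{(j)}_{-1}=0$.

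For $j=1,2$, the pair $y^{(j)}_k$ differs from $\big(x^{(j-1)}_k,Kx^{(j-1)}_k+\pi(x^{(j-1)}_k)\big)$ by $(e,Ke)$, where $e=x^{(j)}_k-x^{(j-1)}_k$. Also, $y^{(j)}_k\in\mathcal C$ outside $E_k$. By (12) and (13),

$$d^{(j)}_k\le1_{E_k}\Big(d^{(j-1)}_{k-1}+a\|x^{(j)}_k-x^{(j-1)}_k\|\Big).$$

The bracket is $\mathcal F_{k-1}$-measurable and is zero at $k=0$. Therefore

$$[\![d^{(j)}]\!]\le\sqrt{\epsilon_r}\Big([\![d^{(j-1)}]\!]+\beta[\![c^{(j)}-c^{(j-1)}]\!]\Big).$$

For $j=1$ this gives $[\![d^{(1)}]\!]\le(1+a\beta)\sqrt{\epsilon_r\mathcal D_t}$. For $j=2$ it gives, with (23), the factor $(1+a\beta+a\beta^2)\epsilon_r=b_2\epsilon_r$. This proves (18).

*Comparison.* Let $y'_k\in\mathcal C$ be an admissible trajectory. Then

$$d^{(0)}_k\le\psi(y^{(0)}_k-y'_k)\le a\big(\|x^{(0)}_k-x'_k\|+\|c'_k\|_S\big),$$

and (21) gives (19).

Now apply (15) with $x=x^{(1)}_k$, take expectations and sum over $k$. Since $c^{(2)}_k=1_{E_k}c^{(2)}_k$, the Cauchy–Schwarz inequality, (22) and (21) yield

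$$[\![c']\!]^2\ge[\![c^{(2)}]\!]^2+s^2-2\beta\sqrt{\epsilon_r}\,[\![c^{(2)}]\!]\Big(s+[\![c^{(2)}-c^{(1)}]\!]\Big),$$

where $s=[\![c'-c^{(2)}]\!]$. Minimizing the right-hand side over $s$ gives

$$[\![c^{(2)}]\!]^2\le[\![c']\!]^2+\beta^2\epsilon_r[\![c^{(2)}]\!]^2+2\beta\sqrt{\epsilon_r}\,[\![c^{(2)}]\!]\,[\![c^{(2)}-c^{(1)}]\!].$$

Inserting (18) and (23) proves (20). ∎

### D. Resulting Stochastic MPC Algorithm

*Offline:* Compute the tightened sets and $\mathcal C$ as in [1]. Choose $L$, $\kappa$ and $\sigma$, and determine $\mathbb W_\sigma$.

*Online:* At each time $k$:

1. Measure $x_k$. For $k\ge1$, recover $B_ww_{k-1}$ from (3), and update $\bar\lambda_k$ and the states (16).
2. Compute $c^{(1)}_k$ and $c^{(2)}_k$. Set $\tilde y_k=y^{(2)}_k$, and evaluate $r_k$ and $\lambda_k$ from (7).
3. Solve (6) with the constraint (8) imposed on $(z_0,v_0)$.
4. Apply $u_k=v_0$.

The program in step 3 differs from that of [1] only in its right-hand side. The extra work consists of matrix-vector products and two problems (12), each in $m$ variables.

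Let $x_\infty=\sum_{i\ge0}A_{cl}^iB_ww_i$, which has the stationary distribution of the LQ closed loop. Its mean square violation and its largest violation are

$$D=\mathbb E\{d(x_\infty,Kx_\infty)^2\},\qquad\Delta=\operatorname{ess\,sup}\,d(x_\infty,Kx_\infty).$$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $x_0\in\mathcal C_x$. Then the algorithm is recursively feasible and admissible, and the closed loop satisfies (4). There are constants $C_0,C_1,C_2$, depending only on $A,B,Q,R,F,L,\kappa,\sigma,\delta$, such that the following statements hold with $C=C_0C_1$.

(i) If (17) holds for $1\le k<t$, then

$$\mathcal E_t\le\mathcal E_t^*+C_1\epsilon_r\mathcal D_t\le(1+C\epsilon_r)\,\mathcal E_t^*.$$

(ii) If (17) holds for all sufficiently large $k$, then

$$J-J_{LQ}\le(1+C\epsilon_r)(J^*-J_{LQ}),\qquad J-J^*\le C_1\epsilon_rD\le C_1\epsilon_r^2\Delta^2 .$$

(iii) Without any condition on the rejection probability,

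$$D/C_0\le J^*-J_{LQ}\le J-J_{LQ}\le C_2D .$$

*Proof.* By Proposition 3, constraint (8) has a solution at every time. Each solution lies in $\mathcal C\subseteq C_T$ and so extends to a feasible plan. The minimizer is unique and continuous in the data, so the controller is causal. It is therefore admissible, and $\mathcal C\subseteq\mathbb Y$ gives (4).

Propositions 4 and 6 give

$$[\![c]\!]\le[\![c^{(2)}]\!]+\Gamma b_2\epsilon_r\sqrt{\mathcal D_t}.\tag{24}$$

Square this inequality, and use (18), (20) and $\epsilon_r\le1$. For every admissible controller we obtain

$$\mathcal E_t\le[\![c']\!]^2+C_1\epsilon_r\mathcal D_t,\tag{25}$$

where

$$C_1=\beta^2b_1(b_1+2a)+\Gamma b_2(2b_1+\Gamma b_2).$$

Together with (19), this proves (i) with $C_0=(a+\beta)^2$.

The states $x^{(0)}_k$ are bounded and converge in distribution to $x_\infty$. Hence $\mathcal D_t/t\to D$. The first inequality of (iii) now follows from (19) and (5). The last follows from (24) and (18) with $\epsilon_r=1$, taking $C_2=(b_1+\Gamma b_2)^2$.

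For (ii), suppose that (17) holds for $k\ge k_0$. All sequences to which (22) was applied are uniformly bounded. Thus (22) remains true for them with an additive constant independent of $t$, and all their norms $[\![\cdot]\!]$ are $O(\sqrt t)$. The same proof therefore gives (25) with an additional term $O(\sqrt t)$. Divide by $t$, use (5), and take the infimum over admissible controllers. This gives $J-J^*\le C_1\epsilon_rD$, and (iii) turns it into the relative bound.

Finally, the complement of $\mathbb X_0$ is open, so

$$\mathbb P\{x_\infty\notin\mathbb X_0\}\le\liminf_k\mathbb P\{x^{(0)}_k\notin\mathbb X_0\}\le\epsilon_r .$$

Hence $D\le\epsilon_r\Delta^2$. ∎

The rejection probability can be bounded in terms of the LQ closed loop alone.

**Corollary 1.** In the setting of Theorem 1, let $B_w$ have full row rank and let $w$ have a density bounded by $\bar f$. Then

$$J-J_{LQ}\le(1+C'\Delta)(J^*-J_{LQ}),$$

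where $C'$ depends only on the data listed in Theorem 1 and on $B_w$, $\mathbb W$ and $\bar f$.

*Proof.* If $\Delta=0$, then $D=0$ and (iii) applies. Let $\Delta>0$. Denote the supports of $w$ and $x_\infty$ by $\mathbb W_0$ and $\mathbb X_\infty$, so that $A_{cl}\mathbb X_\infty+B_w\mathbb W_0=\mathbb X_\infty$.

The distance from $x^{(0)}_k$ to $\mathbb X_\infty$ tends to zero, uniformly over disturbance sequences in $\mathbb W_0$. Up to terms that vanish uniformly as $k\to\infty$, (14) and (16) give in turn

$$\|c^{(1)}_k\|_S\le a\Delta,\qquad\|x^{(1)}_k-x^{(0)}_k\|\le\beta\Delta,$$

$$\|c^{(2)}_k\|_S\le b_1\Delta,\qquad\|x^{(2)}_k-x^{(0)}_k\|\le\gamma b_1\Delta .$$

By (13), for large $k$ the event $E_k$ implies $[M]_ix^{(0)}_k>1-b_2\Delta$ for some nonzero row $[M]_i$. For large $k$ we also have

$$[M]_i\big(A_{cl}x^{(0)}_{k-1}+B_ww\big)\le1+2\Delta\quad\text{for all }w\in\mathbb W_0 .$$

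So on $E_k$, the value $[M]_iB_ww_{k-1}$ is within $(b_2+2)\Delta$ of its maximum over $\mathbb W_0$.

Since $[M]_iB_w\ne0$, this confines $w_{k-1}$ to one of finitely many fixed slabs, each of width proportional to $\Delta$. The set $\mathbb W$ is bounded and the density is at most $\bar f$, so these slabs have total probability at most a constant times $\Delta$. Now apply (ii). ∎

**Remark 1.** The controller of [1] is one of the competitors. Its excess cost is therefore matched up to the factor $1+C\epsilon_r$, whatever the value of $\epsilon_f$. By (iii), $J=J_{LQ}$ whenever any admissible controller attains $J_{LQ}$.

**Remark 2.** The bound (1) also allows a stabilizing terminal gain $K'\neq K$. Suppose that the graph of $K'$ over some nonempty set is a robustly invariant subset of $\mathcal C$, and take the closed loop of $K'$ as the reference in (7). This reference converges geometrically to a trajectory in $\mathcal C$, so $\sum_k\mathbb E\tilde d_k^2<\infty$. By (9) and (10), $\sum_k\mathbb E\|y_k-\tilde y_k\|^2<\infty$. Under Assumptions 1 and 2, the average cost then equals that of $K'$, with no term in $\epsilon_f$. For the LQ gain, compare [2], [5].

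**Remark 3.** The estimates use (8) but not the objective of (6). They remain valid if the solver is stopped at a feasible point. If $\mathbb W_\sigma=\mathbb W$, the proof of (i) with $\epsilon_r=1$ also applies to each fixed disturbance sequence, without expectations. The constant factor then holds even against trajectories in $\mathcal C$ chosen with knowledge of the whole sequence.

## IV. Example

Consider $x_{k+1}=x_k+u_k+w_k$ with $Q=1$, $R=2$ and $\mathbb W=[-1,1]$. Then $P=2$, $S=4$ and $K=-1/2$. For the hard constraints $-2\le x_{k+1}\le5/4$ and $|u_k|\le4$, take $T=1$ and

$$\mathcal C=\{(x,u):|x|\le3,\ -1\le x+u\le1/4\}.$$

Assumptions 1 and 2 hold with $\sigma=1/3$ and $\delta=0$ for every distribution on $\mathbb W$. The LQ input is accepted on $\mathbb X_0=[-2,1/2]$.

### A. Average Performance

Let $w$ be uniform on $[-\theta,\theta]$ with $1/4<\theta\le1$. The support of $x_\infty$ is $[-2\theta,2\theta]$, so $\Delta=4\theta-1$ and $D>0$. The LQ controller has no robustly invariant terminal set inside $\mathbb X_0$, and $J^*>J_{LQ}$ by Theorem 1(iii). The density is at most $2$. Corollary 1 gives

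$$1\le\frac{J-J_{LQ}}{J^*-J_{LQ}}\le1+C'(4\theta-1)$$

with $C'$ independent of $\theta$. The ratio tends to one as $\theta\downarrow1/4$, although numerator and denominator both tend to zero.

### B. Dependence on the Rejection Probability

Let $x_0=0$. Let $w$ take the values $1$ and $-1$ with probability $\epsilon\in(0,1/2]$ each, and the value $0$ otherwise. Then $E_1=\{w_0=1\}$, so (17) holds at $k=1$ with $\epsilon_r=\epsilon$. Also $\mathcal E_1^*=0$. Any controller with a multiplicative guarantee for all $t$ must therefore have $\mathcal E_1=0$.

**Proposition 7.** In this example, every admissible controller with $\mathcal E_1=0$ satisfies $\mathcal E_2\ge(1+\epsilon/4)\,\mathcal E_2^*$, and $\mathcal E_2^*>0$.

*Proof.* Such a controller has $c_0=0$. If $w_0=1$, the constraint $x_1/2+c_1\le1/4$ forces $c_1\le-1/4$. Hence $\mathcal E_2\ge\epsilon/4$.

A competitor can use $c'_0=-\epsilon/(8+2\epsilon)$, followed by $c'_1=-1/(4+\epsilon)$ if $w_0=1$ and $c'_1=0$ otherwise. These inputs satisfy the first step constraint, and their cost is

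$$4\left(\frac{\epsilon^2}{4(4+\epsilon)^2}+\frac{\epsilon}{(4+\epsilon)^2}\right)=\frac{\epsilon}{4+\epsilon}.$$

The ratio of $\epsilon/4$ to this cost is $1+\epsilon/4$. Finally, $\mathcal D_2>0$, so $\mathcal E_2^*>0$ by (19). ∎

No controller can therefore satisfy Theorem 1(i) for all $t$ with $1+o(\epsilon_r)$ in place of $1+C\epsilon_r$. No such lower bound is claimed for the average cost.

## V. Conclusions and Further Work

Updating the right-hand side of the first step constraint turns the additive performance bound of [1] into a relative bound against all causal controllers obeying that constraint. Under Assumptions 1 and 2, the excess cost is always optimal up to a constant factor, and this factor tends to one linearly in the rejection probability. The feasible region and the size of the receding horizon problem are retained.

The constants have not been optimized, and they grow as the margin $\sigma$ shrinks. Like $\epsilon_f$, the number $\epsilon_r$ is a worst case quantity. It may equal one even when rejections are rare on average, and then only the constant factor is obtained. An averaged version of (17) would be useful for light-tailed disturbances. It remains open whether similar bounds hold for non-polytopic invariant sets, or against controllers that satisfy only the unconditional chance constraints.
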